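# Stacked Kronecker Layers Simulate Sparse and Weight-shared Matrix Factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of Kronecker products are a compact replacement for the weight matrices of neural networks. Very deep stacks of them can express any matrix, but this says little about stacks small enough to be worth using. Here we describe what small stacks can express. Consider a product of $d$ stages on at most $n$ coordinates. Each stage applies dense blocks between two arbitrary matrices with at most $n$ nonzeros. The blocks have $p$ weights in total, with a block that is reused within a stage counted once. We prove that one fixed stack of sums of two Kronecker products, padded to width $O(n)$, approximates every such product arbitrarily well with $O(p+dn\log n)$ parameters. These parameters may diverge as the error vanishes. With $O(p)+dn^{1+o(1)}$ parameters, the representation is exact and the parameters stay bounded. For a single stage, we determine the depth needed for approximation at every rank from $2$ to $n$, up to a constant factor. Kronecker stacks also approximate kaleidoscope matrices with only a constant factor more parameters. The reverse simulation is possible with overhead $n^{o(1)}$ if and only if the exponent of matrix multiplication is two.

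## 1 Introduction

A dense layer of width $n$ has $n^2$ weights, and there are many ways to use fewer. One can prune the layer [3], factor it into butterfly or Monarch matrices [4, 5], or store it as a tensor network [6, 7]. Each method assumes a particular structure. The right structure, such as the mask of a winning lottery ticket, is often unknown until a large model has been trained.

Shapeshifter, introduced by Panahi, Saeedi and Arodz [1], makes one choice for all layers. It replaces every $n\times n$ matrix by a sum of $r$ Kronecker products of $\sqrt n\times\sqrt n$ matrices. Its authors explain the success of this choice by depth: they prove that every orthogonal matrix is a product of $O(n^2/r)$ such layers, for $2\le r\le\sqrt n$. A stack that expresses all matrices, however, cannot be smaller than a dense layer. The question that bears on compression is different. If a linear map has a compact description of some other kind, does it also have a compact Kronecker stack?

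There is reason to doubt it. A Kronecker layer uses each parameter in $\sqrt n$ places, whereas a sparse matrix may have unrelated weights in unrelated positions. A permutation matrix can already have the largest possible Kronecker rank.

We show that the answer is yes for a broad class of descriptions, which allows arbitrary sparse routing and dense blocks with shared weights. For factorizations of width $n$ with $d$ stages and $p$ block weights, a stack of rank $2\le r\le n$, width $O(n)$ and depth

$$O\!\left(\frac{p}{rn}+d\log_r n\right)$$

approximates the target arbitrarily well (Theorem 10). The architecture does not depend on the sparsity patterns or the block shapes. The bound is optimal for $d=1$. The approximation uses parameters of diverging magnitude, and we remove this feature at the price of replacing $\log_r n$ by $n^{o(1)}$ (Theorem 11). Conversely, every stack is itself such a factorization, so the two models are equivalent up to these overheads. Finally, we show that the advantage of Kronecker layers over formats without weight sharing is governed by the exponent of matrix multiplication (Theorem 13). All results concern expressiveness, and we make no claim about training.

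## 2 Related Work

The closest results are the expressiveness theorems of [1] and the kaleidoscope theorem of Dao et al. [4]. Kaleidoscope matrices are submatrices of products of butterfly matrices and their transposes. They represent every linear circuit of size $s$ and depth $d$ with $O(ds\log s)$ parameters. That theorem charges for every use of a weight. Our results give the same bound, in the limit, when a dense matrix product is charged only for its weights, inputs and outputs. We borrow from [4] the plan of reducing sparse matrices to butterflies.

Hypercomplex layers [2] are another form of Kronecker compression. SeKron [8] and the Einsum family [7] contain many tensor formats as special cases, by adapting factor shapes and ranks to the format. In contrast, our layer shape is fixed. Products of controlled gates, including gates of Kronecker rank two, have been studied for general bipartite unitaries [9]. We know of no earlier simulation of sparse, butterfly or general weight-shared factorizations by Kronecker stacks of comparable size.

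Our main tool comes from algebraic complexity. Strassen [10] showed that one $m\times m$ matrix product degenerates to $\lceil 3m^2/4\rceil$ independent scalar products, a number now known to be optimal [11]. His idea is to rescale variables so that each term acquires a power of $\varepsilon$ whose exponent is a perfect square. We adapt this rescaling so that it telescopes through a stack, and so that it separates matrix products of unequal sizes. The exact constructions use the digit vectors of Behrend [12], interpolation as in Bini [14], and the dense Ruzsa–Szemerédi graphs [13] of Alon, Moitra and Sudakov [15].

## 3 Limitations of Stacked Kronecker Layers

Throughout, $n=m^2$ with $m\ge2$ a power of two, and $2\le r\le n$. Other sizes are handled by padding with zeros. We write $[m]=\{0,\dots,m-1\}$ and index $\mathbb R^n$ by pairs $(j,k)\in[m]\times[m]$. Square brackets denote matrix entries, and $\mathbb 1_{jk}$ is a matrix unit. All implied constants are absolute.

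**Definition 1** (Stack). *A layer of rank $r$ and side $M$ is a matrix $\sum_{j=1}^r A_j\otimes B_j$ with real $M\times M$ factors. A stack of depth $L$ is a product of $L$ such layers, and has $2rLM^2$ parameters. It represents its submatrix on the indices $[m]\times[m]$. An architecture $(M,r,L)$ approximates $W$ if $W$ is a limit of matrices represented with these values of $M,r,L$.*

We always take $m\le M=O(m)$. Side, rank and depth can be increased freely. The projection onto $[m]\times[m]$ is a Kronecker product, so depths add when represented or approximated matrices are multiplied.

**Definition 2** (Structured factorization). *A stage of width $n$ is a matrix*

$$S'\Big(\bigoplus_t A_t\otimes I_{b_t}\Big)S,$$

*where each of the three factors has at most $n$ rows and at most $n$ columns, and $S,S'$ have at most $n$ nonzeros each. The blocks $A_t$ are real matrices of arbitrary shapes, and the weights of the stage are their entries. A factorization of length $d$ with $p$ weights is a product of $d$ stages with at most $p$ weights in total.*

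The weights of $A_t$ are counted once, although the block is applied $b_t$ times. A stage has at most $n^2$ weights. We first record what any simulation must pay.

**Theorem 3** (Lower bounds). *Consider architectures of side $O(m)$.*

*(a) Approximating all stages of width $n$ with $1\le p\le n^2$ weights requires depth $\Omega(p/(rn)+\log_r n)$.*

*(b) At rank two, approximating all $n\times n$ matrices with $kn$ nonzeros, for an integer $1\le k\le\sqrt n$, requires depth $\Omega(k\log n/\log(k+1))$.*

*Proof.* (a) The stages include a linear space of dimension $\lfloor\sqrt p\rfloor^2$. The Zariski closure of the represented matrices has dimension at most $2rLM^2$, so $L=\Omega(p/(rn))$. The stages also include the swap $\sum_{j,k}\mathbb 1_{jk}\otimes\mathbb 1_{kj}$, which has Kronecker rank $n$. A stack has Kronecker rank at most $r^L$, and this bound survives taking the submatrix and taking limits. Hence $L\ge\log_r n$.

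(b) We use the linear algebra argument for zero patterns from [17]. Let $s=kn$. The $\binom{n^2}{s}$ squarefree monomials of degree $s$ in the matrix entries are linearly independent on the matrices with $s$ nonzeros. They are therefore independent on the represented matrices. As functions of the parameters, they are homogeneous of degree $2s$ in the $P=4M^2$ parameters of each layer. Thus

$$(n/k)^s\le\binom{n^2}{s}\le\binom{2s+P}{P}^{L}\le\big(e(1+k/2)\big)^{PL}.$$

Take logarithms and use $P=O(n)$. $\square$

## 4 Stacked Kronecker Layers as a Universal Representation

We begin with routine operations. Each construction below nests them a bounded number of times, so the side remains $O(m)$.

**Lemma 4** (Basic operations).

*(a) A stack of rank $R$ and depth $L$ can be replaced by one of rank $r$ and depth $O(L\lceil R/r\rceil)$.*

*(b) A sum of matrices represented at rank $r$ with depths $L_t\ge1$ is represented at rank $r$ with depth $O(\sum_t L_t)$.*

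*(c) Parts (a) and (b) also hold over $\mathbb C$. A complex stack representing a real matrix can be replaced by a real stack of the same rank and depth $O(L)$.*

*These operations multiply the side by a constant and create no parameter of modulus larger than both $1$ and the old parameters. In addition:*

*(d) For any $m\times m$ matrix $U$, the matrix $\sum_{k\in[m]}U^k\otimes\mathbb 1_{kk}$ is a product of $\lceil\log_r m\rceil$ layers of rank $r$.*

*(e) Let $A$ be $a\times a$, with $ab=O(n)$ and $b=O(m)$. Up to padding and reordering coordinates, $A\otimes I_b$ is a layer of side $O(m)$ and rank $O(1+a^2/n)$.*

*Proof.* Replacing the first tensor factor $\mathbb R^M$ by $\mathbb R^h\otimes\mathbb R^M$ gives $h$ registers. The input arrives in register $0$, and the other registers start at zero. Any linear recombination of registers is a layer of rank one.

(a) Use two registers. If $K$ has rank $r-1$, then $I+\mathbb 1_{10}\otimes K$ has rank at most $r$. Accumulate the terms of a layer in register $1$, in groups of $r-1$. Then move register $1$ to register $0$ and clear register $1$.

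(b) Use three registers. For each summand, copy the input into register $1$ and run its stack there, using layers $\mathbb 1_{11}\otimes K+(\mathbb 1_{00}+\mathbb 1_{22})\otimes I$ of rank $r+1$. Add the result to register $2$. At the end, move register $2$ to register $0$, and apply (a).

(c) Keep real and imaginary parts in two registers. The identity $A\otimes(B'+\mathrm iB'')=A\otimes B'+(\mathrm iA)\otimes B''$, for real $B',B''$, gives real layers of rank $2r$. Apply (a).

(d) For the $h$-th base-$r$ digit of $k$, use the layer $\sum_{v<r}U^{vr^h}\otimes P_{h,v}$, where $P_{h,v}$ projects onto the indices whose $h$-th digit is $v$.

(e) Pad $A$ and cut it into $\lceil a/m\rceil^2$ blocks $A^{uv}$ of order $m$. After reordering, the matrix is $\sum_{u,v}A^{uv}\otimes(\mathbb 1_{uv}\otimes I_b)$. The second factor has order at most $ab/m+b=O(m)$. $\square$

### 4.1 Butterfly and Sparse Matrices

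Write the coordinates of $\mathbb R^n$ as bit strings, with the bits of $j$ above those of $k$. A *butterfly factor* at bit $h$ has nonzero entries only between coordinates that agree outside bit $h$. A *butterfly matrix* is a product of one factor for each bit, applied from the lowest bit to the highest. It has $2n\log_2 n$ independent weights.

Let $Z$ be the cyclic shift $e_j\mapsto e_{j+1\bmod m}$. Define a shear and a rescaling by

$$\Sigma\, e_{j,k}=e_{j+k\bmod m,\;k},\qquad G_\varepsilon\, e_{j,k}=\varepsilon^{2jk}e_{j,k}.$$

By Lemma 4(d), every integer power of $\Sigma$ or $G_\varepsilon$ has depth $O(\log_r n)$. The next lemma shows that, after these changes of coordinates, a single layer can carry $n$ untied weights.

**Lemma 5** (Untying the weights). *Let $D$ be an $n\times n$ diagonal matrix and let $\Delta\in[m]$. There are layers $K_\varepsilon$ of side $m$ and rank three such that*

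$$\lim_{\varepsilon\to0}G_\varepsilon^{-1}K_\varepsilon G_\varepsilon=(Z^\Delta\otimes I)\,\Sigma D.$$

*Proof.* Write $D_{j,k}$ for the diagonal entries. For $c\in\{\Delta,\Delta-m,\Delta-2m\}$, put $k'=i-j-c$ and define

$$A_c[i,j]=\begin{cases}D_{j,k'}\,\varepsilon^{k'^2}&\text{if }k'\in[m],\\0&\text{otherwise,}\end{cases}\qquad B_c=\operatorname{diag}\big(\varepsilon^{k^2+2ck}\big)_{k\in[m]}.$$

The matrix $G_\varepsilon^{-1}(A_c\otimes B_c)G_\varepsilon$ preserves the index $k$. When $k'\in[m]$, its entry in row $(i,k)$ and column $(j,k)$ is

$$D_{j,k'}\,\varepsilon^{-2ik+k'^2+k^2+2ck+2jk}=D_{j,k'}\,\varepsilon^{(k'-k)^2}.\tag{1}$$

The limit is $D_{j,k}$ if $i=j+k+c$, and zero otherwise. For each $(j,k)$, exactly one of the three values of $c$ puts $j+k+c$ in $[m]$. Take $K_\varepsilon=\sum_cA_c\otimes B_c$. $\square$

Undoing $\Sigma$ and $G_\varepsilon$ after each use of the lemma would cost a logarithmic factor. This cost needs to be paid only once for a whole sequence of factors.

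**Theorem 6** (Butterfly matrices). *An architecture of side $O(m)$, rank $r$ and depth $O(\log_r n)$ approximates every $n\times n$ butterfly matrix and its transpose.*

*Proof.* Call a matrix *$q$-banded* if it is a sum of $q$ matrices of the form $(Z^\Delta\otimes I)D$ with $D$ diagonal. A product of a $q$-banded and a $q'$-banded matrix is $qq'$-banded. Conjugation by $\Sigma$ preserves the $q$-banded matrices, since $\Sigma$ is a permutation matrix that commutes with $Z\otimes I$.

Let $F_1,\dots,F_\ell$ be $q$-banded, and set $F_h'=\Sigma^{h-1}F_h\Sigma^{1-h}$. Then

$$F_\ell\cdots F_1=\Sigma^{-\ell}(\Sigma F'_\ell)\cdots(\Sigma F'_1).$$

By Lemma 5, each $\Sigma F'_h$ is the limit of $G_\varepsilon^{-1}K_{h,\varepsilon}G_\varepsilon$ for layers $K_{h,\varepsilon}$ of rank $3q$. The same $G_\varepsilon$ serves every $h$, so the inner rescalings cancel:

$$F_\ell\cdots F_1=\lim_{\varepsilon\to0}\Sigma^{-\ell}\,G_\varepsilon^{-1}\,K_{\ell,\varepsilon}\cdots K_{1,\varepsilon}\,G_\varepsilon.\tag{2}$$

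A butterfly factor at bit $h$ of $j$ changes $j$ by $0$ or $\pm2^h$, so it is $3$-banded. Merge the $\log_2m$ factors acting on $j$ into groups of at most $\lceil\log_3r\rceil$. This leaves $\ell=O(\log_r n)$ matrices, each $3r$-banded. Equation (2) and Lemma 4(a,d) give depth $O(\log_r n)$.

The factors acting on $k$ are treated in the same way, with the tensor factors exchanged. Transposing a stack handles the transpose. $\square$

A *wiring* is a matrix with $O(n)$ rows, columns and nonzeros. Its rows and columns may be assigned to any coordinates in a square of side $O(m)$.

**Corollary 7** (Wirings). *Every wiring is a submatrix of a product of $O(1)$ butterfly matrices and transposed butterfly matrices of order $O(n)$. The entries of their factors are $0$, $1$, or entries of the wiring. Consequently, wirings are approximated at rank $r$ with depth $O(\log_r n)$.*

*Proof.* Diagonal matrices are butterfly matrices. By Beneš's theorem [16], every permutation matrix of order a power of two is a butterfly matrix times a transposed butterfly matrix, with permutation matrices as factors; see also [4]. This covers partial permutations.

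A wiring equals $V^TDU$, where $D$ lists its nonzeros and each row of $U$ and $V$ is a standard unit vector. It remains to treat $U$, which makes a prescribed number of copies of each input.

Round each positive number of copies up to a power of two. Allocate intervals of these lengths in decreasing order, so that each interval starts at a multiple of its length. A partial permutation moves each input to the left end of its interval. For $h=0,1,\dots$, overwrite position $u+2^h$ by position $u$ whenever bit $h$ of $u$ is zero and both positions lie in the same interval. These operations form a butterfly matrix, and they fill each interval with copies of its input. A final partial permutation selects the required copies. $\square$

### 4.2 Blocks with Shared Weights

Treating $A\otimes I_b$ as a sparse matrix would charge for all $b$ copies of $A$. To preserve the sharing, we cut the blocks into pieces of a standard shape and pack the pieces into one product.

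Fix a stage with $p$ weights, and let $R$ be the least power of two with $R\ge\max(1,p/n)$. Then $R\le n$ and $R=O(1+p/n)$. A *tile of size $b$*, for $b$ a power of two, is a matrix $A\otimes I_b$ with $A$ square of order $Rb$. It has dimension $Rb^2$ and has $R^2b^2$ weights.

**Lemma 8** (Cutting into tiles). *The middle factor of the stage equals $V'TV$, where $V,V'$ are wirings with entries in $\{0,1\}$, and $T$ is a direct sum of tiles of total dimension at most $13n$. The entries of $T$ are zeros and weights of the stage.*

*Proof.* Pad so that all block dimensions and multiplicities are powers of two. This multiplies the number of weights, rows and columns by at most four.

Consider a summand $A\otimes I_b$ with $A$ of shape $a'\times a$, and let $\nu=\min(a,a')$. Cut $A$ into square blocks of order $\sigma$, and cut the $b$ copies into groups of $\beta$. The resulting summands $A'\otimes I_\beta$ have total dimension $aa'b/\sigma$. Each of their inputs is a copy of one original input, and each of their outputs is added to one original output. The matrices that copy and add therefore have $aa'b/\sigma$ nonzeros each.

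If $\nu\ge R$, take $\beta=\min(b,\nu/R)$ and $\sigma=R\beta$. The pieces are tiles, of total dimension $\max\{aa'/R,\ \max(a,a')\,b\}$.

If $\nu<R$, take $\beta=1$ and $\sigma=\nu$, which gives total dimension $\max(a,a')\,b$. Place all the small pieces, from all summands, along one diagonal in decreasing order of size. Their orders are powers of two, so none crosses a multiple of $R$. After padding by fewer than $R$ coordinates, they form tiles of size one.

The total dimension is at most $4p/R+8n+R\le13n$. $\square$

**Lemma 9** (Packing tiles of unequal sizes). *A direct sum $T$ of tiles of total dimension at most $13n$ is a limit of matrices $U'_\varepsilon K_\varepsilon U_\varepsilon$, where $U_\varepsilon,U'_\varepsilon$ are wirings and $K_\varepsilon$ is a single tile of dimension $O(n)$.*

*Proof.* View tile $t$, of size $b_t$, as the matrix product

$$Y_t[\alpha,\gamma]=\sum_{\beta}A_t[\alpha,\beta]\,X_t[\beta,\gamma],\qquad \alpha,\beta,\gamma\in[b_t],$$

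where the entries of $A_t$ lie in $\mathbb R^{R\times R}$ and those of $X_t,Y_t$ lie in $\mathbb R^R$.

Let $w$ be the least power of two with $w^2\ge256\sum_tb_t^2$, so that $Rw^2=O(n)$. Choose disjoint squares $Q_t$ of side $16b_t$ in $[0,w)^2$. This is possible because squares whose sides are powers of two, placed in decreasing order on the dyadic grid, fit whenever their total area does. Let $(x_t,y_t)$ be the center of $Q_t$, and put $z_t=x_t+y_t$.

The large tile has size $2w$ and computes $Y[i,k]=\sum_jA[i,j]X[j,k]$. Assign positions to the entries of tile $t$ by

$$i=x_t+\alpha,\qquad j=y_t+\beta,\qquad k=z_t+\gamma.$$

Thus $A_t[\alpha,\beta]$ is stored at $(i,j)$, the input $X_t[\beta,\gamma]$ is placed at $(j,k)$, and $Y_t[\alpha,\gamma]$ is read at $(i,k)$. Unused weights and inputs are zero.

Associate with a weight position, an input position and an output position the respective points

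$$(i,j),\qquad(k-j,j),\qquad(i,k-i).\tag{3}$$

For positions assigned to tile $t$, each point is at distance less than $b_t$ from the center of $Q_t$ in the maximum norm. In particular, different tiles use different positions.

Now set $f(i,j)=i^2+2ij$, $f'(j,k)=j^2-2jk$ and $f''(i,k)=k^2-2ik$. These functions sum to $(i+j-k)^2$. Multiply the stored weights, the placed inputs and the extracted outputs by

$$\varepsilon^{f(i,j)-f(\alpha,\beta)},\qquad\varepsilon^{f'(j,k)-f'(\beta,\gamma)},\qquad\varepsilon^{f''(i,k)-f''(\alpha,\gamma)},$$

respectively. The maps that place inputs and extract outputs are wirings.

Consider a term $(i,j,k)$ of the large product whose three positions are all in use. Its power of $\varepsilon$ is $(i+j-k)^2$ minus three local terms. If all three positions belong to the same tile, then $i+j-k=\alpha+\beta-\gamma$, and the power is zero. These terms give exactly $T$.

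Otherwise, let $b$ be the largest size among the tiles involved. The three local terms sum to at most $9b^2$. The point in (3) belonging to a largest tile is at distance at least $7b$ from the complement of that tile's square. At least one of the other two points lies outside this square. Any two points in (3) are at distance exactly $|i+j-k|$, so the power of $\varepsilon$ is at least $49b^2-9b^2>0$. All these terms vanish in the limit. $\square$

**Theorem 10** (Depth-rank tradeoff for structured factorizations). *For every $2\le r\le n$, one architecture of side $O(m)$, rank $r$ and depth*

$$L=O\!\left(\frac{p}{rn}+d\log_r n\right)$$

*approximates all factorizations of width $n$ and length $d$ with $p$ weights. At rank two, it has $O(p+dn\log n)$ parameters.*

*Proof.* By Lemmas 8 and 9, a stage with $p_h$ weights is a limit of products of six wirings and one tile of dimension $O(n)$. The tile has $O(Rn)$ weights. By Lemma 4(e), it is a layer of rank $O(R)=O(1+p_h/n)$, with the reordering absorbed into the adjacent wirings. Lemma 4(a) converts it into $O(1+p_h/(rn))$ layers of rank $r$.

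Corollary 7 approximates the wirings with depth $O(\log_r n)$. The set of matrices approximated by an architecture is closed, so the limits can be combined. Sum over the stages, and add identity layers to reach a common depth. $\square$

Theorem 3(a) shows that this depth is optimal when $d=1$ and $1\le p\le n^2$. A matrix with $kn$ nonzeros has a factorization of width $O(n)$ with length and weight count $O(k)$: retain the input, and add the contribution of $n$ nonzeros to an accumulator at each stage. Hence Theorem 3(b) shows that at rank two, for $d\le\sqrt n$, the term $d\log n$ is optimal up to a factor $O(\log(d+1))$.

The simulation also reverses. A stack with $P$ parameters and side $O(m)$ is a factorization of width $O(n)$ with $p+dn=O(P)$, because each term $A\otimes B=(A\otimes I)(I\otimes B)$ can be applied and accumulated in $O(1)$ stages. Thus, for each individual matrix, the smallest approximating stack and the smallest value of $p+dn$ among approximating factorizations agree within a factor $O(\log n)$, up to constant-factor changes in width.

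### 4.3 Exact Representations with Bounded Parameters

The constructions above use positive and negative powers of $\varepsilon$. We now avoid them while keeping a constant factor in front of $p$.

**Theorem 11** (Exact simulation). *For every $2\le r\le n$, one architecture of side $O(m)$, rank $r$ and depth $O(p/(rn))+dn^{o(1)}$ exactly represents all factorizations of width $n$ and length $d$ with $p$ weights. The $o(1)$ term depends only on $n$. No parameter need exceed $\max(1,\Lambda)$ in absolute value, where $\Lambda$ is the largest absolute entry of the matrices $S,S',A_t$ in the factorization. At rank two, the architecture has $O(p)+dn^{1+o(1)}$ parameters.*

*Proof.* We first treat wirings and then tiles.

*Wirings.* Let $h=\lceil\sqrt{\log_2m}\rceil$. Split the bits of an index into $h$ groups of at most $h$ bits. This identifies $[m]$ with $[q_1]\times\dots\times[q_h]$, where $q_u\le2^h$.

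Repeat the construction of Lemma 5 with $\Delta=0$ and vector indices. Products of indices become inner products, $\Sigma$ adds coordinatewise modulo $q_u$, and $c$ ranges over $\prod_u\{0,-q_u\}$. The layer $K_\varepsilon$ now has rank $2^h$, and the exponent in (1) is $\|k'-k\|^2$. Therefore $G_\varepsilon^{-1}K_\varepsilon G_\varepsilon$ is a polynomial in $\varepsilon$ of degree less than $Q=h4^h$, with constant term $\Sigma D$. Averaging over the $Q$-th roots of unity gives

$$D=\Sigma^{-1}\,\frac1Q\sum_{\varepsilon^Q=1}G_\varepsilon^{-1}K_\varepsilon G_\varepsilon.$$

Each of $\Sigma^{-1}$ and $G_\varepsilon^{\pm1}$ is a product of $\log_2m$ rank-two layers, one for each bit of $k$. Their parameters have modulus at most one. By Lemma 4(a–c), $D$ is represented at rank two with depth $O(Q(2^h+\log m))=2^{O(\sqrt{\log n})}$.

A butterfly factor is a sum of three diagonal matrices, each multiplied by a shift of one tensor factor. By Lemma 4(b) and Corollary 7, every wiring is therefore represented exactly with depth $2^{O(\sqrt{\log n})}$.

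*Tiles.* We use the following result of Alon, Moitra and Sudakov [15, Theorem 2.6]. For every $\eta>0$ there is an integer $C$ such that, for all large $u$, some graph on $N=C^{2u}$ vertices has $(1-o(1))\binom N2$ edges and is an edge-disjoint union of at most $N^{1+\eta}$ induced matchings. Random induced subgraphs give the intermediate sizes, and complete graphs handle bounded $N$. Consequently, there is an integer $\kappa=n^{o(1)}$ such that, for every $2\le N\le8m$, some graph on $N$ vertices has at least $N^2/4$ edges, partitioned into at most $\kappa N$ induced matchings.

Apply Lemma 8 to a stage. Its tiles have $O(\log n)$ different sizes and at most $13Rn$ weights in total. Suppose that $c$ tiles have size $b$, so that $cRb^2\le13n$. If $c\le\kappa^2$, put each of them in a group by itself. Lemma 4(e) applies directly to these groups.

If $c>\kappa^2$, split the tiles into at most $\kappa^2$ groups of at most $2c/\kappa^2$ tiles. For a group of $c_0$ tiles, take the graph above with $N=\lceil2\sqrt{c_0}\rceil\le3\sqrt{c_0}$. Assign to tile $t$ its own edge, oriented as $(i_t,j_t)$, and let $k_t$ be the matching containing that edge.

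Form an $N\times N$ block matrix $A$ with $A_t$ at $(i_t,j_t)$ and zeros elsewhere. Form an $N\times\kappa N$ block matrix $X$ with the $Rb\times b$ input $X_t$ at $(j_t,k_t)$ and zeros elsewhere. The input positions are distinct because edges of a matching are disjoint. Because the matchings are induced,

$$(AX)[i_t,k_t]=\sum_{u:\,k_u=k_t}A[i_t,j_u]\,X_u=A_tX_t.$$

The group is thus computed by $A\otimes I_{b'}$ between two partial permutations, where $A$ has order $a=NRb$ and $b'=\kappa Nb$. We have

$$ab'\le9\kappa c_0Rb^2=O(n),\qquad b'^2\le9\kappa^2c_0b^2=O(n),\qquad a^2\le9c_0R^2b^2.$$

So Lemma 4(e) applies to these groups as well.

In both cases, a group with $p'$ weights requires two wirings and a layer of rank $O(1+p'/n)$. There are $O(\kappa^2\log n)$ groups, and their weights sum to $O(Rn)$. Add the groups using Lemma 4(a,b), and include the four outer wirings. The stage then has depth

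$$O(R/r)+\kappa^2\,2^{O(\sqrt{\log n})}.$$

Summing over stages proves the depth bound. Before Lemma 4 is applied, every parameter either has modulus at most one or is an original entry times a root of unity. This proves the bound on magnitudes. $\square$

## 5 Comparison with Other Compact Representations

### 5.1 Comparison with Tensor-factorized and Sparse Models

Contracting a weight tensor with an intermediate result is a stage. The indices that both tensors carry and that are retained label the blocks $A_t$. The summed and newly created indices label their columns and rows. The remaining indices give the multiplicity $b_t$. Hence our results apply to low-rank, Monarch, tensor-train and Einsum layers [5–7], provided the width accounts for their intermediate results. Table 1 lists the consequences.

Table 1: **Parameters sufficient for a rank-two stack.** In each row, one architecture serves all targets with the stated sizes. Targets are real, and circuits have at most $s$ inputs and outputs.

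| Target | Width of stack | In the limit | Exactly |
|---|---|---|---|
| Permutation or butterfly matrix of order $n$ | $O(n)$ | $O(n\log n)$ | $n^{1+o(1)}$ |
| Kaleidoscope matrix with $P$ parameters and internal order $N$ | $O(N)$ | $O(P)$ | $PN^{o(1)}$ |
| Matrix of order $n$ with $s\ge n$ nonzeros | $O(n)$ | $O(s\log n)$ | $sn^{o(1)}$ |
| $d$ contractions with $p$ weights, all intermediate sizes at most $n$ | $O(n)$ | $O(p+dn\log n)$ | $O(p)+dn^{1+o(1)}$ |
| Linear circuit of size $s$ and depth $d$ | $O(s)$ | $O(ds\log s)$ | $ds^{1+o(1)}$ |

For the last row, keep all computed values and use one stage per level of the circuit. The same argument allows gates that multiply an $a\times b$ array by a fixed $a'\times a$ matrix, with each such gate contributing only $aa'+ab+a'b$ to the size.

The results carry over to networks with activations.

**Corollary 12** (ReLU networks). *Consider ReLU networks whose weight matrices are factorizations of width $n$, with total length $d$ and $p$ weights in total. One architecture with $O(p+dn\log n)$ parameters approximates all of them uniformly on any compact set. It consists of rank-two layers of side $O(m)$ with biases, and has a ReLU after every layer but the last.*

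*Proof.* Replace each weight matrix by a sufficiently close stack from Theorem 10, including the projection onto the original coordinates. The network output depends continuously on its matrices, uniformly on compact sets. Inside each stack, choose biases large enough to keep every preactivation positive on the relevant compact set, and cancel their effect in the next bias. Use the original bias and activation at the end of each stack. Identity layers, treated in the same way, bring the depth to a common value. Biases add $O(n)$ parameters per layer. $\square$

In particular, one architecture with $O((s+\ell n)\log n)$ parameters approximates every ReLU network of width $n$ and depth $\ell$ with $s$ nonzero weights, whatever its mask.

### 5.2 Comparison with Kaleidoscope Matrices

By Theorem 6, a kaleidoscope matrix never has more than a constant-factor advantage in parameters over approximating stacks. We now ask how large the advantage can be in the other direction.

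A linear circuit is a directed acyclic graph whose wires carry scalar weights and whose nodes add their inputs. A product of sparse factors is such a circuit, with one wire per parameter. Let $\omega$ be the exponent of matrix multiplication in characteristic zero.

**Theorem 13** (The value of weight sharing). *Let $s(m)$ be the least $s$ such that every rank-two layer of side $m$ is a limit of matrices computed by linear circuits with at most $s$ wires. Then*

$$m^{\omega}\le s(m)\le m^{\omega+o(1)}.$$

*The number of parameters that kaleidoscope matrices need to approximate all these layers is likewise $n^{\omega/2+o(1)}$. It is $n^{1+o(1)}$ if and only if $\omega=2$.*

*Proof.* The matrix $A\otimes B$ acts as $X\mapsto AXB^T$. For each $\eta>0$, a recursive bilinear algorithm with one argument fixed computes this map by a linear circuit of size $O_\eta(m^{\omega+\eta})$ and depth $O_\eta(\log m)$. By [4, Theorem 1], a circuit of size $s$ and depth $d$ gives a kaleidoscope matrix with $O(ds\log s)$ parameters. This proves both upper bounds.

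For the lower bound, we use the standard argument of differentiating with respect to the wire weights, in a form that allows limits. There are finitely many circuit graphs with at most $s=s(m)$ wires, after discarding isolated internal nodes. Each gives a polynomial map $\Phi$ from wire weights to matrices. The complex linear space $\{A\otimes I_m\}$ is irreducible, and its real points are Zariski dense. It therefore lies in the Zariski closure of the image of a single $\Phi$.

Let the entries of $A$ be indeterminates, and let $F$ be the algebraic closure of $\mathbb C(A)$. Then $A\otimes I_m$ lies in the closure of the image of $\Phi$ over $F$. Over an algebraically closed field, every point in the closure of a polynomial image is the constant term of the image of a Laurent series point [18, Section 20.6]. Hence some vector $\theta$ over $F((\varepsilon))$ satisfies

$$\Phi(\theta)=A\otimes I_m+O(\varepsilon).$$

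The derivation $\partial_{ij}=\partial/\partial A[i,j]$ extends to $F$ and acts coefficientwise on Laurent series. The chain rule gives

$$\mathbb 1_{ij}\otimes I_m+O(\varepsilon)=\sum_{e}(\partial_{ij}\theta_e)\,\frac{\partial\Phi}{\partial\theta_e}(\theta).$$

Each matrix $\partial\Phi/\partial\theta_e$ has rank at most one, since a path through wire $e$ splits into a path to its tail and a path from its head. The matrices $\mathbb 1_{ij}\otimes I_m$ are the slices of the $m\times m$ matrix multiplication tensor. This tensor therefore has border rank at most $s$ over $F$. By Bini's theorem its border rank is at least $m^\omega$, and $\omega$ is unchanged by field extension [18, Chapter 15]. The bound applies to kaleidoscope matrices because they are linear circuits. $\square$

With the recent bound $\omega\le9/4$ [19], the advantage of Kronecker layers over kaleidoscope matrices is at most a factor $n^{1/8+o(1)}$.

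## 6 Conclusion

A fixed stack of Kronecker layers can take the place of any factorization built from sparse routing and shared dense blocks. The cost is a constant factor per block weight, plus a term for each stage that is nearly linear in the width. This gives a version of the expressiveness argument of [1] that applies to compact models. It also shows that kaleidoscope matrices, the established universal format, match Kronecker stacks up to a factor $n^{o(1)}$ exactly when $\omega=2$.

Several limitations remain. The padding constants are large, and the simulations save parameters without necessarily saving arithmetic. We do not know whether the exact overhead $n^{o(1)}$ can be made polylogarithmic, or whether gradient descent finds representations like these.
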